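# CHANGING ONE STATE AT A TIME CAN BE EXPONENTIALLY FASTER IN POLICY IMPROVEMENT FOR STOCHASTIC GAMES WITH AVERAGE PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the improvements made by player 2 in the Bourque–Raghavan algorithm for additive reward, additive transition (ARAT) games with average payoffs. For all $k,n\ge1$ we construct a perfect information game of polynomial size, with $N=O(kn)$ states, on which every run that changes at most $k$ states per step has fewer than $kN^2$ steps, whatever the initial strategy. From a suitable initial strategy, changing all improvable states takes at least $2^{n+2}$ steps, and so does some run that changes at most $k+1$ states per step. No such example exists with discounted payoffs, or among unichain games.

*2020 Mathematics Subject Classification.* Primary: 91A15; Secondary: 90C40, 68Q25.

*Key words and phrases.* Stochastic games, perfect information, policy iteration, average payoff, adjacent improvements, lower bounds.

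## 1. Preliminaries.

### 1.1. Introduction.

In a zero-sum stochastic game, as defined by Shapley [15], two opponents jointly control a Markov chain and the rewards it generates. Howard's policy improvement method [8] for Markov decision processes (MDPs) was adapted to discounted games of perfect information by Raghavan and Syed [13]. Building on Blackwell [2] and Veinott [17], Bourque and Raghavan [3] extended it to average payoffs, for the larger class of ARAT games [14]. In their algorithm, player 1 replies optimally to the strategy of player 2, who then changes her action in any nonempty set of states where a local test shows an improvement.

An improvement is *adjacent* if it changes a single state. In [3, Section 4] the authors report that changing several states is usually faster on random games, and they suggest that some games should favor adjacent improvements. In this paper we show that the advantage can be exponential, even when the adjacent improvements and the initial strategy are chosen as badly as possible.

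We construct perfect information games with $N=40n+13$ states on which every adjacent run, from every initial strategy, has fewer than $N^2$ steps. The *all-switch* rule, which changes every improvable state, can need $2^{n+2}$ steps on the same games. More generally, the boundary between polynomial and exponential behavior can be placed between $k$ and $k+1$ changes per step, for any $k$ (Theorem 3.9). Throughout, a step is one improvement by player 2. We do not count the work of computing the replies.

Exponential lower bounds for the all-switch rule are due to Friedmann [7] for games and Fearnley [5] for MDPs. For adjacent rules, lower bounds go back to Melekopoglou and Condon [11]; see [4, 10] for recent ones. Intermediate numbers of changes are studied in [9]. The closest comparison of the two kinds of rule concerns deterministic discounted MDPs. There Dantzig's adjacent rule is strongly polynomial, by Post and Ye [12], while Howard's rule is exponential, by Zhong and Ye [18]. That comparison involves one well-chosen adjacent rule. To our knowledge, no example was known in which all adjacent runs are polynomial and an all-switch run is not.

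Such an example cannot be discounted or unichain, because in those cases every run is a subsequence of an adjacent run (Theorem 2.2). Ours depends on ties among several recurrent classes. Ties of this kind are a known obstacle to proving termination [1], and we show that they also affect running time. We borrow two devices from earlier work: counters with delayed switches [7, 5], and two registers that take turns writing to each other, as in Fearnley and Savani [6]. The new ingredient is a mechanism that demands $k+1$ simultaneous changes each time the counter advances.

### 1.2. Games and payoffs.

A game $\Gamma$ has finitely many states and actions, rewards $r(s,a^1,a^2)$, and transition probabilities $p(s'\mid s,a^1,a^2)$. Player 1 maximizes and player 2 minimizes. The game is **ARAT** if $r=r^1(s,a^1)+r^2(s,a^2)$ and $p=p^1(s'\mid s,a^1)+p^2(s'\mid s,a^2)$. It has **perfect information** if at most one player has a choice in each state, and it is then ARAT.

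All strategies are pure and stationary. A pair $(f,g)$ has a reward vector $r(f,g)$ and a transition matrix $P(f,g)$, with Cesàro limit $P^*(f,g)$. Its **average payoff** $v(f,g)$ and **deviation** $y(f,g)$ are determined by
$$v=P^*r,\qquad v+y=r+Py,\qquad P^*y=0 .$$
The game is **unichain** if every $P(f,g)$ has exactly one recurrent class. We write $\Gamma|_g$ for the MDP that player 1 faces when $g$ is fixed.

### 1.3. Improvements and runs.

A **reply** to $g$ is a strategy $f$ at which Veinott's algorithm [17] for $\Gamma|_g$ stops, as in line 3 of [3, Algorithm 1]. Let $v=v(f,g)$ and $y=y(f,g)$. An action $a$ of player 2 is **improving** at $s$ if
$$\Big(\sum_{s'}p(s'\mid s,f(s),a)v(s'),\ \ r(s,f(s),a)+\sum_{s'}p(s'\mid s,f(s),a)y(s')\Big)\tag{1}$$
is lexicographically smaller than $(v(s),\,v(s)+y(s))$. The state $s$ is then **improvable**.

For a discount factor $\beta\in[0,1)$, a reply is a $\beta$-optimal strategy of $\Gamma|_g$, with payoff $v_\beta$. In this case $a$ is improving if $r(s,f(s),a)+\beta\sum_{s'}p(s'\mid s,f(s),a)v_\beta(s')<v_\beta(s)$.

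**Definition 1.1.** A strategy $g'\ne g$ is an **improvement** of $g$ if $g'(s)$ is improving wherever $g'(s)\neq g(s)$. A **run** is a sequence of strategies, each an improvement of the one before. Its **length** is the number of steps, and its **width** is the largest number of states changed in one step. It is **adjacent** if each step changes one state, and **all-switch** if each step changes every improvable state.

The executions of the algorithm in [3] correspond to the runs that cannot be extended. We will use the following facts, from [3, Theorems 3.4 and 3.6, Lemmas 3.7 and 3.9, and the proof of Theorem 3.10].

**Theorem 1.2.** *In an ARAT game with average payoffs:*

1. *The vectors $v,y$ and the improving actions depend only on $g$, and not on the reply chosen.*
2. *A reply $f$ is average optimal in $\Gamma|_g$, and $y(f,g)\ge y(f',g)$ for every average optimal $f'$. If $v$ is a constant $h$, then for all $s$,*
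$$h+y(s)=\max_a\Big[r(s,a,g(s))+\sum_{s'}p(s'\mid s,a,g(s))y(s')\Big].$$
3. *An improvement is also a $\beta$-discounted improvement for all $\beta$ close to $1$. It does not increase $v$, and if it leaves $v$ unchanged, it does not increase $y$.*

## 2. Discounted games and unichain games.

We first rule out two natural places to look for an example. In this section $\Gamma$ is an ARAT game which either is $\beta$-discounted, or is unichain with average payoffs. In the first case let $y_g$ be the discounted value of $\Gamma|_g$, and put $h_g=0$. In the second let $h_g$ and $y_g$ be the constant average payoff and the deviation of a reply, and put $\beta=1$. Define a vector $\Delta(g,g')$ by
$$\Delta(g,g')(s)=r^2(s,g'(s))-r^2(s,g(s))+\beta\sum_{s'}\big[p^2(s'\mid s,g'(s))-p^2(s'\mid s,g(s))\big]y_g(s').$$
Then $g'(s)$ is improving for $g$ exactly when $\Delta(g,g')(s)<0$.

**Lemma 2.1.** *If $\Delta(g,g')$ and $\Delta(g',g)$ are both nonpositive, or both nonnegative, then both are zero.*

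*Proof.* Let $f$ be a reply to $g$, and put $\varphi=y_g-y_{g'}$. Let $r$ and $Q$ be the reward vector and transition matrix of $(f,g)$ in the nonpositive case, and of $(f,g')$ in the nonnegative case. In both cases the ARAT property gives
$$h_g+y_g\le r+\beta Qy_g,\qquad h_{g'}+y_{g'}\ge r+\beta Qy_{g'} .$$
Subtract, and repeat the argument with $g$ and $g'$ exchanged. This yields
$$\beta Q'\varphi\le h_g-h_{g'}+\varphi\le\beta Q\varphi,$$
where $Q'$ is also the transition matrix of a strategy pair.

If $\beta<1$, it follows that $\varphi=0$. If $\beta=1$, evaluation at a maximum and a minimum of $\varphi$ gives $h_g=h_{g'}$. The set of maximizers is then closed under $Q$, and the set of minimizers is closed under $Q'$. If these sets were disjoint, some strategy pair would have two recurrent classes. So $\varphi$ is constant.

Since $\sum_{s'}p^2(s'\mid s,a)$ does not depend on $a$, we obtain $\Delta(g,g')=-\Delta(g',g)$, and the lemma follows. □

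**Theorem 2.2.** *In a discounted ARAT game, or a unichain ARAT game with average payoffs, every run is a subsequence of an adjacent run with the same initial strategy.*

*Proof.* Let $g'$ be an improvement of $g$. Then $\Delta(g,g')$ is nonpositive and nonzero, so Lemma 2.1 gives a state $s$ with $\Delta(g',g)(s)>0$. Let $g''$ agree with $g$ at $s$ and with $g'$ elsewhere. The vector $\Delta(g',g'')$ is positive at $s$ and zero elsewhere, so Lemma 2.1 gives $\Delta(g'',g')(s)<0$. Thus $g'$ is an adjacent improvement of $g''$. Either $g''=g$, or $g''$ is an improvement of $g$ that changes fewer states, and induction completes the proof. □

With two actions per state and no ties, this is the familiar fact that in a unique sink orientation of a cube [16], every vertex can be reached from the source. We include the proof to cover ties.

## 3. Games with average payoffs.

### 3.1. The construction.

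Theorem 2.2 fails for multichain games, already with two states.

**Example 3.1.** In each of two states, player 2 may stay and pay $0$, or move to the other state and pay $1$. If she moves in both, then both are improvable, and changing both gives $v=y=(0,0)$. Changing only the first gives $v=(0,0)$ and $y=(0,1)$. The test (1) at the second state is now a tie, so no adjacent run reaches the strategy that stays in both.

We will replace the two states by $k+1$ copies of a loop that stores an $n$-digit number. These copies form a register. When they become recurrent classes simultaneously, their deviations are equal. Only then does it pay player 2 to write the next number into a second register.

Fix $k,n\ge1$, and put
$$K=k+1,\quad \omega=100K(n2^n+2),\quad \delta=10n\omega,\quad L=200K^2n\delta,\quad \theta=10K/L .$$

There are two **registers** $X\in\{0,1\}$. Each has $K$ **copies** $\kappa$, arranged in a cycle, and $\kappa^+$ denotes the copy after $\kappa$. Let $c_\kappa=2$ for the first copy of each register, and $c_\kappa=1$ for the others. Each copy has $2n$ **cells** $j=(\kappa,i,b)$, where $0\le i<n$ and $b\in\{0,1\}$. The **partner** of $j$ is $\bar\jmath=(\kappa,i,1-b)$. Put
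$$\rho(X,i,b)=100K\,(n2^{i+1}b+X+1).$$

A **term** is a nonempty set of pairs $(i,b)$ with distinct indices $i$. A number $x=\sum_{i<n}x_i2^i$ satisfies the term if $x_i=b$ for each of its pairs. Let $\mathcal T(0,i,b)$ consist of the single term $\{(i,b)\}$. Let $\mathcal T(1,i,b)$ consist of the terms $\{(i,b),(i',1)\}$ for $i'<i$, together with $\{(i,1-b)\}\cup\{(i',0):i'<i\}$. Then $x$ satisfies some term of $\mathcal T(X,i,b)$ if and only if digit $i$ of $x-X \bmod 2^n$ is $b$.

The table defines the game $\Gamma_{k,n}$. In it, $\kappa$ is a copy in register $X$, $j=(\kappa,i,b)$, and $z_j$ means $z_{X,i,b}$.

| State | Player | Action | Reward | Next state |
|---|---|---|---|---|
| $o$ | 1 | stay | $0$ | $o$ |
| | | any of the $2K$ copies $\kappa$ | $0$ | $s_\kappa$ |
| $s_\kappa$ (**gate**) | 2 | closed | $0$ | $u_\kappa$ |
| | | linked | $0$ | $\ell_\kappa$ |
| $u_\kappa$ | 1 | forward | $0$ | $d_{\kappa,i}$, with $i$ uniform |
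| | | exit | $3\delta-L$ | $o$ |
| $\ell_\kappa$ | none | | $c_\kappa$ | $d_{\kappa^+,i}$ with probability $\theta$, otherwise $d_{\kappa,i}$, with $i$ uniform |
| $d_{\kappa,i}$ | 1 | $b\in\{0,1\}$ | $\rho(X,i,b)$ | $a_{(\kappa,i,b)}$ |
| $a_j$ (**main switch**) | 2 | on | $0$ | $e_j$ |
| | | off | $0$ | $q_j$ |
| $e_j$ | none | | $0$ | $w_j$ |
| $q_j$ (**guard switch**) | 2 | on | $0$ | $w_j$ |
| | | off | $-L$ | $z_j$ |
| $w_j$ | 1 | forward | $0$ | $s_\kappa$ |
| | | signal | $2\delta-L$ | $z_{\bar\jmath}$ |
| | | partner | $-\delta$ | $a_{\bar\jmath}$ |
| $z_{X,i,b}$ | 1 | exit | $-3\delta$ | $o$ |
| | | $C\in\mathcal T(X,i,b)$ | $0$ | uniform over the $a_{(\mu,i',b')}$ with $\mu$ in register $1-X$ and $(i',b')\in C$ |

This is a perfect information game with
$$N=K(18n+6)+4n+1$$
states, in which player 2 never has more than two actions. It has $O(kn+n^2)$ actions, and its data are rationals of $O(n+\log k)$ bits. The largest reward is $\omega$.

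Given a strategy of player 2, a cell is **live** if at least one of its two switches is on, and **dead** otherwise. A copy is **closed** or **linked** according to its gate. It is **complete** if each pair of partners contains a live cell. A complete copy $\kappa$ in register $X$ **stores** the number $x$ whose digit $x_i$ is the largest $b$ for which $(\kappa,i,b)$ is live. Its **value** is
$$V_\kappa=\frac1n\sum_i\rho(X,i,x_i)=100K(2x+X+1).$$
Values are positive multiples of $100K$, and a value determines its register.

### 3.2. Properties of the deviation.

In this subsection $g$ is an arbitrary strategy of player 2, $f$ is a reply, $v=v(f,g)$ and $y=y(f,g)$.

First, $v$ is constant. Using the exit and signal actions, player 1 reaches $o$ from every state, so $v\ge v(o)\ge0$. A recurrent class containing a gate has average payoff at most $v(o)$, since he can move from $o$ to that gate. A recurrent class without gates contains no state $u_\kappa$, $\ell_\kappa$ or $d_{\kappa,i}$, and so has no positive reward. Hence $v$ is a constant $h$, with $0\le h\le\omega$.

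We write
$$\gamma=6h,\quad m=y(o),\quad \sigma_\kappa=y(s_\kappa),\quad E_\kappa=\frac1n\sum_iy(d_{\kappa,i}),\quad W_j=y(w_j),\quad R_j=y(z_j)-L,$$
$$U_\kappa=\max\{E_\kappa,\ m-L+3\delta\},\qquad \Lambda_\kappa=c_\kappa+E_\kappa+\theta(E_{\kappa^+}-E_\kappa).$$
Let $A(C)$ be the mean of $y$ over the successors of the action $C$. By Theorem 1.2, for $j=(\kappa,i,b)$ in register $X$,
$$m+h=\max\{m,\ \max_\mu\sigma_\mu\},\tag{2}$$
$$\sigma_\kappa+2h=U_\kappa\ \text{ if $\kappa$ is closed},\qquad \sigma_\kappa+2h=\Lambda_\kappa\ \text{ if $\kappa$ is linked},\tag{3}$$
$$y(d_{\kappa,i})+h=\max_{b'}\{\rho(X,i,b')+y(a_{(\kappa,i,b')})\},\tag{4}$$
$$y(a_j)+2h=W_j\ \text{ if $j$ is live},\qquad y(a_j)+2h=R_j\ \text{ if $j$ is dead},\tag{5}$$
$$W_j+h=\max\{\sigma_\kappa,\ R_{\bar\jmath}+2\delta,\ y(a_{\bar\jmath})-\delta\},\tag{6}$$
$$R_j+L+h=\max\{m-3\delta,\ \max_{C\in\mathcal T(X,i,b)}A(C)\}.\tag{7}$$
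The actions of $f$ attain these maxima.

Since $v$ is constant, only the second coordinate of (1) matters. The improvable states are therefore as follows.

- A linked gate is improvable if and only if $U_\kappa<\Lambda_\kappa$. A closed gate is improvable if and only if $\Lambda_\kappa<U_\kappa$.
- A guard that is off is improvable if and only if $W_j<R_j$. A guard that is on is improvable if and only if $W_j>R_j$.
- A main switch obeys the same test when its guard is off. It is not improvable when its guard is on.

We begin with some general bounds. Call $\kappa$ a **top** copy if $\sigma_\kappa=m+h$.

**Lemma 3.2.** *For every copy $\kappa$ and every cell $j$ of $\kappa$:*

1. *$\sigma_\kappa\le m+h$, and a top copy exists if $h>0$.*
2. *$y(a_j)\le m$, and $m-L-3\delta-h\le R_j\le m-L$.*
3. *$\sigma_\kappa\le W_j+h\le\max\{\sigma_\kappa,\ m-L+2\delta\}$.*
4. *$E_\kappa\le m+\omega$, and $|\Lambda_\kappa-E_\kappa|\le12K$.*
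5. *If $\kappa$ is complete, then $E_\kappa\ge\sigma_\kappa+V_\kappa-4h$. If it is also closed, then $\gamma\ge V_\kappa$.*
6. *If $\kappa$ has no live cell, then $\Lambda_\kappa<U_\kappa$.*

*Proof.* Part 1 follows from (2), and the lower bound in part 2 follows from (7). Let $M$ be the largest of all the numbers $y(a_j)$ and $y(z_j)$, and suppose $M>m$. By (7), $M=y(a_j)$ for some $j$. Every $R_{j'}$ is at most $M-L$, so $j$ is live. Then (5) and (6) give
$$M\le W_j\le\max\{m,\ M-L+2\delta,\ M-\delta\}<M.$$
This contradiction proves part 2.

The lower bound in part 3 is immediate from (6). For the upper bound we may assume $W_j\ge W_{\bar\jmath}$. The third entry in (6) is less than $W_j$ if $\bar\jmath$ is live, and less than the second entry if $\bar\jmath$ is dead. So one of the first two entries is the maximum, and part 2 applies.

By (6), $W_j\ge R_{\bar\jmath}$. Hence (4), (5) and part 2 place every $y(d_{\kappa,i})$ in $[m-L-3\delta-4h,\ m+\omega]$. This interval has length at most $1.1L$, so $|\Lambda_\kappa-E_\kappa|\le 2+11K\le12K$. This is part 4.

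For part 5, take $b'=x_i$ in (4), and use (5) and part 3. If $\kappa$ is closed, combine the result with $\sigma_\kappa+2h\ge E_\kappa$.

In part 6 we have $E_\kappa\le m-L+\omega$, so $\Lambda_\kappa<m-L+3\delta\le U_\kappa$. □

Call $\kappa$ **high** if $\sigma_\kappa+2h>m-L+3\delta$. Every top copy is high. In a high copy the equations can be solved exactly.

**Lemma 3.3.** *A high copy $\kappa$ is complete, and $E_\kappa=\sigma_\kappa+V_\kappa-4h\ge\sigma_\kappa-\omega$. Its cells satisfy $W_j=\sigma_\kappa-h>R_j$. Moreover,*
$$\gamma=V_\kappa\ \text{ if $\kappa$ is closed},\qquad \gamma=V_\kappa+c_\kappa+\theta(E_{\kappa^+}-E_\kappa)\ \text{ if $\kappa$ is linked}.\tag{8}$$
*In particular, $|\gamma-V_\kappa|\le12K$.*

*Proof.* We have $\sigma_\kappa>m-L+2\delta$, so Lemma 3.2 gives $W_j=\sigma_\kappa-h>R_j$. Thus $y(a_j)=\sigma_\kappa-3h$ for live cells, and $y(a_j)<\sigma_\kappa-2\delta$ for dead ones.

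If two partners were both dead, (4) would give $E_\kappa<\sigma_\kappa+\omega-2\delta/n=\sigma_\kappa-19\omega$. But $\kappa$ is high, so by (3) the number $\sigma_\kappa+2h$ equals $E_\kappa$ if $\kappa$ is closed, and $\Lambda_\kappa$ if it is linked. In either case $E_\kappa\ge\sigma_\kappa-12K\ge\sigma_\kappa-\omega$. So $\kappa$ is complete.

The maximum in (4) is now attained only at $b'=x_i$, which gives the formula for $E_\kappa$. Substituting it in (3) gives (8). The last assertion follows from Lemma 3.2(4). □

### 3.3. Closing gates and turning switches on.

We now determine when a gate can be closed. Call a register **ready** with value $V$ if all its copies are high and linked, all have value $V$, and $\gamma=V+1+1/K$.

**Lemma 3.4.** *If $V$ is a positive multiple of $100K$ and $V<\gamma\le V+12K$, then some register is ready with value $V$.*

*Proof.* By Lemma 3.3, every high copy $\kappa$ has value $V$, is linked, and satisfies $E_{\kappa^+}>E_\kappa-2/\theta$. Start at a top copy $\mu$, where $E_\mu\ge m-\omega$, and go around its register. If all the copies visited before $\kappa$ are high, then
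$$E_\kappa>E_\mu-2K/\theta=E_\mu-L/5 .$$
By (3) and Lemma 3.2(4), $\sigma_\kappa+2h\ge E_\kappa-12K>m-L/5-2\omega$, so $\kappa$ is high as well. Thus all $K$ copies are high. Summing (8) over them gives $K(\gamma-V)=K+1$. □

**Lemma 3.5.** *A linked gate is improvable if and only if its register is ready.*

*Proof.* For a linked copy, the inequality $U_\kappa<\Lambda_\kappa=\sigma_\kappa+2h$ says that $\kappa$ is high and $E_\kappa<\sigma_\kappa+2h$. By Lemma 3.3, this is equivalent to $\kappa$ being high with $V_\kappa<\gamma$. That holds in a ready register. Conversely, it implies $V_\kappa<\gamma\le V_\kappa+12K$. Lemma 3.4 then applies, and the value $V_\kappa$ identifies the register. □

Call a register **sealed** with value $V$ if all its copies are closed and complete, with value $V$. Call it **leading** if also $\gamma=V$. The next lemma is where we use the fact that a reply maximizes the deviation.

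**Lemma 3.6.** *In a leading register every copy is top, with $\sigma_\kappa=h/2$. Hence $m=-h/2$, and $y(a_j)=-5h/2$ for each live cell of that register.*

*Proof.* Let $\kappa$ be a copy in the register, storing $x$. Let $f_\kappa$ take the forward actions in $\kappa$, choose $x_i$ at $d_{\kappa,i}$, and agree with $f$ elsewhere. Under $(f_\kappa,g)$, the gate $s_\kappa$ lies in a recurrent class of period six, with average payoff $V_\kappa/6=h$.

Let $\sigma$ be the deviation of this pair at $s_\kappa$. The expected deviations at the six stages of the loop are
$$\sigma,\quad\sigma+h,\quad\sigma+2h,\quad\sigma-3h,\quad\sigma-2h,\quad\sigma-h .$$
They sum to zero, because $P^*y=0$. So $\sigma=h/2$.

Every state at which $f$ was modified leads to $s_\kappa$. So every other recurrent class of $(f_\kappa,g)$ is a recurrent class of $(f,g)$, and $f_\kappa$ is average optimal. Theorem 1.2(2) now gives $\sigma_\kappa\ge h/2$.

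Since $h>0$, there is a top copy $\mu$. By Lemma 3.3 its value is $\gamma$, so it belongs to the leading register. Since $\mu$ is high and closed, the actions of $f_\mu$ are the only maximizers at $u_\mu$, at the states $d_{\mu,i}$, and at the states $w_j$ of $\mu$. Hence $f=f_\mu$, and $m+h=\sigma_\mu=h/2$. Lemma 3.2(1) gives $\sigma_\kappa=h/2$ for every copy in the register. The last assertion follows from Lemma 3.3 and (5). □

We can now show that a switch is turned on only under the control of a leading register.

**Lemma 3.7.** *Let $j$ be a cell of a copy $\kappa$ in register $X$.*

1. *If $\kappa$ is closed, or $\bar\jmath$ is live, or $W_{\bar\jmath}<R_{\bar\jmath}$, then $W_j>R_j$.*
2. *If $W_j<R_j$, then register $1-X$ is leading, and $R_j=-7h/2-L$.*

*Proof.* We use (3), (5) and (6). If $\kappa$ is closed, then $W_j\ge\sigma_\kappa-h\ge m-L+3\delta-3h>R_j$. If $\bar\jmath$ is live, then $W_j\ge W_{\bar\jmath}-\delta-3h\ge R_j+\delta-4h>R_j$. Finally, we always have $W_j>R_{\bar\jmath}$ and $W_{\bar\jmath}>R_j$, which settles the third case of part 1.

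For part 2, equation (6) and Lemma 3.2(2) give $R_j>W_j\ge m-L-\delta-2h$. So the maximum in (7) is attained by a term $C$ with $A(C)>m-2\delta$. This action has at most $Kn$ successors $a_{j'}$, each with $y(a_{j'})\le m$. Therefore each has $y(a_{j'})>m-2Kn\delta$, and each of these cells $j'$ is live.

Every copy $\mu$ of register $1-X$ contains such a cell. By Lemma 3.2(3), $\sigma_\mu>m-2Kn\delta$, so $\mu$ is high. Hence all the $E_\mu$ lie in $[m-2Kn\delta-\omega,\ m+\omega]$, and
$$\theta\,|E_{\mu^+}-E_\mu|\le3Kn\delta\,\theta=3/20 .$$

Attach to $\mu$ the integer $V_\mu$ if it is closed, and $V_\mu+c_\mu$ if it is linked. By (8), these $K$ integers are within $3/20$ of $\gamma$, so they are equal. Modulo $100K$, the first is $0$ or $2$, and each of the others is $0$ or $1$. Thus all copies are closed and have value $\gamma$, and the register is leading. By Lemma 3.6, $A(C)=-5h/2$, and (7) gives the formula for $R_j$. □

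### 3.4. Policy improvement on the games $\Gamma_{k,n}$.

For $1\le t\le2^{n+1}$, write $t=2x+X+1$ with $X\in\{0,1\}$. The **cells of $t$** are the cells $(\kappa,i,x_i)$ with $\kappa$ in register $X$. We define two strategies.

- In $g_t$, both switches of each cell of $t$ are on, and all other switches are off. The gates of register $X$ are linked, and the other gates are closed.
- In $g'_t$, the main switch of each cell of $t$ is on, and all other switches are off. The gates of register $X$ are closed, and the other gates are linked.

The last lemma shows that the all-switch rule counts down through these strategies.

**Lemma 3.8.** *Let $V=100Kt$.*

1. *Under $g_t$, register $X$ is ready with value $V$, and the all-switch step leads to $g'_t$.*
2. *Under $g'_t$, register $X$ is leading with value $V$. If $t\ge2$, the all-switch step leads to $g_{t-1}$.*

*Proof.* Consider $g_t$. Summing (3) over register $X$ and using Lemma 3.2(5) gives $\gamma\ge V+1+1/K$. A top copy is complete, so it lies in register $X$, and $\gamma\le V+12K$. By Lemma 3.4 the register is ready.

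Its gates are improvable by Lemma 3.5, and the other gates are improvable by Lemma 3.2(6). The guards that are on are improvable by Lemma 3.3, while their main switches are not. No register is leading, so by Lemma 3.7 no switch that is off is improvable. This proves part 1.

Consider $g'_t$. By Lemma 3.2(5), $\gamma\ge V>0$. A top copy again lies in register $X$, so $\gamma=V$ and the register is leading. By Lemmas 3.3 and 3.6, its copies have equal $E_\kappa$ and satisfy $U_\kappa=E_\kappa<\Lambda_\kappa$. Together with Lemma 3.2(6), this shows that no gate is improvable. By Lemma 3.7(1), the improvable switches of register $X$ are exactly the main switches that are on.

It remains to examine the switches of register $1-X$ when $t\ge2$. By Lemma 3.6, a term satisfied by $x$ has $A(C)=m-2h$. Any other term has $A(C)\le m-L/n<m-3\delta$. By (7) and the choice of terms, the cells of $t-1$ have $R_j=R^+$ and their partners have $R_j=R^-$, where
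$$R^+=m-L-3h,\qquad R^-=m-L-3\delta-h .$$
All these cells are dead, and $R^+-R^->\omega$. So (4) and (5) give $E_\kappa=V-100K+R^+-3h$ for every copy of register $1-X$. By (3),
$$\sigma_\kappa-h=c_\kappa+E_\kappa-3h=R^++c_\kappa-100K<R^+ .$$
For a cell $j$ of $t-1$, the other two entries of (6) are at most $R^-+2\delta<R^+$. Hence $W_j<R_j$, and both switches of $j$ are improvable. By Lemma 3.7(1), the switches of $\bar\jmath$ are not. This proves part 2. □

We are now in a position to prove the main result.

**Theorem 3.9.** *Let $k,n\ge1$, and consider the $N$-state game $\Gamma_{k,n}$ with average payoffs.*

1. *Every run of width at most $k$, from any initial strategy, has length less than $kN^2$.*
2. *The all-switch run from $g_{2^{n+1}}$ needs at least $2^{n+2}$ steps to reach an average optimal strategy.*
3. *Some run of width $k+1$ from the same strategy has length at least $2^{n+2}$.*

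*Proof.* For part 1, fix a run of width at most $k$.

*Few values are ever sealed.* Call two partners a *double* if both are live. By Lemma 3.7(1), a switch of a cell can be turned on only if its partner is dead and stays dead in that step. So doubles are never created.

Suppose a register is sealed after some step. If that step had closed one of its gates, then by Lemma 3.5 all $K$ of its gates were linked before the step. This is impossible, because the step changes at most $k<K$ states. So all its gates were already closed, and by Lemma 3.7(1) none of its switches was turned on.

Since all its copies are complete afterwards, either its live cells are unchanged or one of its doubles was destroyed. In the first case the register was already sealed, with the same value. There are at most $2Kn$ doubles initially. Hence sealed registers take at most $2Kn+2$ different values during the run.

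*Few switches are changed.* By Lemma 3.7(2), a switch is turned on only when $\gamma$ is one of those values, and $\gamma$ determines the register of the switch.

Suppose one switch of a cell $j$ is turned on at two steps with the same $\gamma$. By Theorem 1.2(3), $h$ is constant between these steps, and $W_j$ and $R_j$ do not increase. By Lemma 3.7(2), $R_j$ is the same at both steps, so it is constant between them. Thus $W_j<R_j$ throughout, and the switch could not have been turned off in between. This is a contradiction.

A register has $4Kn$ switches, so switches are turned on at most $4Kn(2Kn+2)$ times. They are turned off at most $8Kn$ more times than they are turned on. The number $S$ of steps that change a switch therefore satisfies
$$S+1\le16K^2n^2+24Kn+1<(4Kn+3)^2 .$$

*Few gates are changed.* Suppose a step closes a gate. Before the step, its register is ready with some value $V$. After the step, $\gamma\le V$: otherwise $V<\gamma\le V+1+1/K$, and Lemma 3.4 would show that the register is still ready. So different closing steps have different values $V$.

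Each such $V$ is at some time the value of the first copy of one of the two registers. Hence there are at most $2(S+1)$ closing steps. Each closes at most $k$ gates, so gates are linked at most $2K+2k(S+1)$ times. The length of the run is at most
$$S+2(S+1)+2K+2k(S+1)<(2k+4)(4Kn+3)^2<kN^2,$$
since $N>3(4Kn+3)$. This proves part 1.

By Lemma 3.8, the all-switch run begins with the $2^{n+2}$ strategies
$$g_{2^{n+1}},\ g'_{2^{n+1}},\ \dots,\ g_1,\ g'_1 .$$
Their average payoffs are positive and strictly decreasing. If all switches are off, there is no complete copy, hence no top copy, and so $h=0$. Thus none of the listed strategies is optimal, which proves part 2.

For part 3 we subdivide this run. From $g_t$, close the $K$ gates of register $X$ in one step. Then turn off its guards and link the other gates, one at a time. These steps are improvements by Lemmas 3.7(1) and 3.2(6), and they lead to $g'_t$.

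If $t\ge2$, next turn on the switches of the cells of $t-1$ one at a time, each main switch before its guard. During these steps register $X$ stays sealed, so it stays leading by Lemma 3.2(5) and Theorem 1.2(3). For each cell $j$ of $t-1$, the number $R_j$ is then constant by Lemma 3.6 and (7), and $W_j$ does not increase. So $W_j<R_j$ persists, and each step is an improvement.

Finally, turn off the main switches of register $X$ one at a time, using Lemma 3.7(1). This leads to $g_{t-1}$. The strategy $g'_1$ is not optimal, so it admits one more adjacent improvement. □

## 4. Consequences for implementations.

With $k=1$ we have $N=40n+13$. On these games, every implementation of the algorithm of [3] that is restricted to adjacent improvements makes fewer than $N^2$ of them. This holds whether it chooses them deterministically or at random, and with or without memory. Allowing just two changes per step admits runs of length $2^{\Omega(N)}$.

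The permitted width may also grow with the game. Given $\varepsilon>0$, take $k=n^a$ for an integer $a>1/\varepsilon$. For large $n$, every run of width at most $N^{1-\varepsilon}$ has length less than $N^3$, while an all-switch run has length $2^{\Omega(N^{1/(a+1)})}$.

Termination is proved in [3] by viewing each run as a discounted run. Our games show that this comparison can lose an exponential factor.

**Corollary 4.1.** *For all $\beta<1$ sufficiently close to $1$, the game $\Gamma_{1,n}$ has an adjacent $\beta$-discounted run of length at least $2^{n+2}$. All its adjacent runs with average payoffs have length less than $(40n+13)^2$.*

*Proof.* By Theorem 1.2(3), the run in Theorem 3.9(2) is a $\beta$-discounted run for all $\beta$ close to $1$. Theorem 2.2 makes it a subsequence of an adjacent one. The second assertion is Theorem 3.9(1). □

The construction relies on exact ties, so it does not conflict with the experiments on random games in [3]. It also uses chance moves and choices by both players. We do not know whether the same separation occurs for MDPs, or for games with deterministic transitions.
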